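# Persistent-Set Recovery in Client–Server Open Networks: A Proof from One Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the finite-window recovery theorem of Dutta, Rajab, Vasconcelos and Anubi. In their model, each agent's activity is an i.i.d. Bernoulli sequence. A server identifies the persistent agents by thresholding activity within windows and then thresholding the resulting votes. If the participation probabilities are sufficiently far from the first threshold and the second threshold has positive margins, the recovery error decays exponentially in the number of windows. We prove this theorem with its original hypotheses and constants, and we invoke no concentration inequality. The only analytic step is to find the sign of one first derivative, which follows from $u(1-u)\le 1/4$. The same step shows that the exact-recovery bound also holds for all later windows simultaneously. We also derive the accompanying tracking bound, under bounded drift and a finite initial mean-square error, from convexity of the square.

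## I. Introduction

A server that averages the reports of its clients often has no control over which clients report. This happens in federated learning [2], and a changing population is the defining feature of open multi-agent systems [3], [4]. Dutta, Rajab, Vasconcelos and Anubi [1] consider a server that is interested only in an unknown set of regularly active, or *persistent*, agents. Their estimator gives an agent one vote for every window in which it is active often enough, and retains the agents with a large enough share of votes.

The main result of [1] is its Theorem 1. Under Bernoulli participation and a separation condition, it bounds the expected number of misclassified agents after $R$ windows by $Ne^{-2R\Delta^2}$, where $N$ is the number of agents and $\Delta$ is an explicit margin. The proof in [1] is the only one we know. It establishes a one-window separation lemma and then amplifies the separation across windows. Hoeffding's inequality [5] is invoked four times, once for each class of agents in each layer, and it carries all of the analytic work.

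For Bernoulli trials this inequality goes back to Okamoto [6]. The usual proof applies Markov's inequality to an exponential, factors the moment generating function, bounds its logarithm by a second-order expansion, and optimizes a free parameter.

More elementary proofs are surveyed by Mulzer [7]. The closest to ours is the encoding argument [7, Sec. 3.4], which is related to Chen's likelihood-ratio method [8]. It compares the probabilities of an outcome under two biases and obtains a relative-entropy exponent. To reach the exponent in [1], one then needs Pinsker's inequality, which is proved by a separate differentiation [9, Lemma 11.6.1]. Differentiating probabilities with respect to the bias is also familiar from the exponential-steepness inequalities of percolation theory [10]. How much of this does the recovery theorem require?

We show that one differentiation is enough. When the calculation behind Pinsker's inequality is applied directly to a binomial term, it already compares the two biases with the required constant. A sum then bounds the probability that a threshold test gives the wrong answer. Both layers of the estimator are such tests, and the two classes of agents can be treated together.

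The paper makes three contributions, all under the hypotheses of [1]. First, Lemma 1 and the proof of Theorem 1 below form a complete proof of the recovery theorem. Second, we show that its exact-recovery bound covers all windows from the $R$-th onward at once. Third, we shorten the proof of the tracking theorem of [1] and make its moment assumption explicit. The inequality in Lemma 1 is classical, and the ideas in its proof come from the works credited above. Our contribution is the shorter route through them.

## II. Problem Formulation and Estimator

We use the model and notation of [1]. The agent set $\mathcal N=\{1,\dots,N\}$ is partitioned into a persistent set $\mathcal X$ and a non-persistent set $\mathcal Y$. The true label of agent $i$ is $\chi_i:=\mathbf 1\{i\in\mathcal X\}$. Logarithms are natural.

*Activity model:* For each $i$, the indicators $s_i(0),s_i(1),\dots$ are i.i.d. Bernoulli with parameter $p_i\in(0,1]$. No independence between agents is needed. The agents active at time $t$ form the set $\mathcal A_t:=\{i:s_i(t)=1\}$.

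*Identification by votes:* Fix a window length $W\ge1$, an integer count threshold $k^\star$, and a vote threshold $\lambda\in(0,1)$. Write $\theta:=k^\star/W$. The count and the vote of agent $i$ in window $r\ge1$ are
$$
K_{i,r}:=\sum_{t=(r-1)W}^{rW-1}s_i(t),\qquad b_{i,r}:=\mathbf 1\{K_{i,r}/W\ge\theta\}. \tag{1}
$$
Its score and estimated label after $R$ windows are
$$
C_i(R):=\frac1R\sum_{r=1}^R b_{i,r},\qquad \widehat\chi_i(R):=\mathbf 1\{C_i(R)\ge\lambda\}. \tag{2}
$$
The recovered set is $\widehat{\mathcal X}(R):=\{i:\widehat\chi_i(R)=1\}$, and the number of wrong labels is
$$
D(R):=\sum_{i\in\mathcal N}|\widehat\chi_i(R)-\chi_i|.
$$

**Assumption 1 (Separation).** For some $\delta\in(0,1/2)$, the number
$$
\varepsilon:=\sqrt{\frac1{2W}\log\frac1\delta}
$$
satisfies $0\le\theta-\varepsilon$ and $\theta+\varepsilon\le1$. Moreover, $p_i\ge\theta+\varepsilon$ for $i\in\mathcal X$, and $p_i\le\theta-\varepsilon$ for $i\in\mathcal Y$.

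These are exactly the conditions imposed in [1]. The constants defined there simplify to $\rho_{\rm P}=\theta+\varepsilon$, $\rho_{\rm N}=\theta-\varepsilon$, $\pi_{\rm P}=1-\delta$ and $\pi_{\rm N}=\delta$.

*Tracking:* An active agent reports a value $x_i(t)\in\mathbb R$. Let $\mathcal E(t)$ be the set of active agents in the server's current estimate of $\mathcal X$, and let $\tilde x(t)$ be the average of their values. With a gain $\eta\in(0,1]$, the server sets
$$
\hat x_{t+1}=(1-\eta)\hat x_t+\eta\,\tilde x(t). \tag{3}
$$
If $\mathcal E(t)$ is empty, the estimate is left unchanged. The target $x_a^\star(t)$ is the average of $x_i(t)$ over $\mathcal X\cap\mathcal A_t$.

*Problem statement:* Phase I asks for a bound on $D(R)$. Phase II asks for a bound on $\hat x_t-x_a^\star(t)$ once the labels are correct.

## III. Phase I: Two-Layer Identification

Rules (1) and (2) have the same form: each compares a frequency of successes with a threshold. We analyze one such test and then compose it with itself.

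### A. A Single Layer

**Lemma 1 (Error of a threshold test).** *Let $S\sim\mathrm{Binomial}(L,p)$ with $L\ge1$ and $p\in[0,1]$, and let $a\in(0,1)$. Then*
$$
\Pr\bigl(\mathbf 1\{S/L\ge a\}\ne\mathbf 1\{p\ge a\}\bigr)\le e^{-2L(a-p)^2}.
$$

*Proof.* For each integer $k$ with $aL\le k\le L$, put
$$
f_k(u):=u^k(1-u)^{L-k}e^{2L(a-u)^2}.
$$
For $0<u<a$ we have $k-Lu\ge L(a-u)>0$ and $u(1-u)\le1/4$. Hence
$$
(\log f_k)'(u)=\frac{k-Lu}{u(1-u)}-4L(a-u)\ge0, \tag{4}
$$
and the continuous function $f_k$ is nondecreasing on $[0,a]$. For $p\le a$, it follows that
$$
e^{2L(a-p)^2}\Pr(S\ge aL)=\sum_{k\ge aL}\binom Lk f_k(p)\le\sum_{k\ge aL}\binom Lk a^k(1-a)^{L-k}\le1. \tag{5}
$$
This proves the lemma for $p<a$. For $p\ge a$, an error implies $L-S\ge(1-a)L$, and (5) applies with $(L-S,1-p,1-a)$ in place of $(S,p,a)$. ∎

### B. The Two Layers Composed

The next statement is Theorem 1 of [1].

**Theorem 1 (Recovery after finitely many windows).** *Under the activity model and Assumption 1, let $\lambda\in(\delta,1-\delta)$ and set*
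$$
\Delta_{\rm P}:=1-\delta-\lambda,\qquad \Delta_{\rm N}:=\lambda-\delta,\qquad \Delta:=\min\{\Delta_{\rm P},\Delta_{\rm N}\}.
$$
*Then, for every integer $R\ge1$:*

1. $\mathbb E[D(R)]\le|\mathcal X|e^{-2R\Delta_{\rm P}^2}+|\mathcal Y|e^{-2R\Delta_{\rm N}^2}\le Ne^{-2R\Delta^2}$.
2. $\Pr(D(R)=0)\ge1-Ne^{-2R\Delta^2}$.
3. *If $\rho\in(0,1)$ and $R\ge R_0:=\frac1{2\Delta^2}\log\frac N\rho$, then $\Pr(D(R)=0)\ge1-\rho$.*

*Proof.* Fix an agent $i$. Its votes are i.i.d., because the windows are disjoint and have equal length. Let $q_i$ be their mean. Assumption 1 gives $\chi_i=\mathbf 1\{p_i\ge\theta\}$ and $|p_i-\theta|\ge\varepsilon$. Lemma 1 with $(L,p,a)=(W,p_i,\theta)$ therefore yields
$$
|q_i-\chi_i|=\Pr(b_{i,1}\ne\chi_i)\le e^{-2W\varepsilon^2}=\delta. \tag{6}
$$
Put $\Delta_i:=|\lambda-\chi_i|-\delta>0$, which equals $\Delta_{\rm P}$ on $\mathcal X$ and $\Delta_{\rm N}$ on $\mathcal Y$. By (6), $q_i$ lies on the same side of $\lambda$ as $\chi_i$, at distance at least $\Delta_i$ from $\lambda$. Lemma 1 with $(L,p,a)=(R,q_i,\lambda)$ now yields
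$$
\Pr(\widehat\chi_i(R)\ne\chi_i)\le e^{-2R\Delta_i^2}.
$$
Summing over $i$ proves statement 1. Statement 2 follows because $\mathbf 1\{D(R)\ne0\}\le D(R)$. Statement 3 follows because $R\ge R_0$ is equivalent to $Ne^{-2R\Delta^2}\le\rho$. ∎

This completes the proof of the main theorem. The rest of the paper contains comments and consequences.

**Remark 1 (What has been removed).** The table lists the steps that each route needs to reach the exponent $2L(a-p)^2$ from first principles.

| Route | Steps |
|---|---|
| [1], with the usual proof of Hoeffding's inequality | Exponential Markov inequality; factorization of the moment generating function; second-derivative bound and Taylor expansion; optimization of a parameter |
| [1], with the encoding argument of [7] substituted | Monotonicity of the likelihood ratio in $k$; evaluation at $k=aL$ as a relative entropy; a sum over outcomes; a derivative, for Pinsker's inequality |
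| This paper | The derivative (4); the sum (5) |

Our route keeps only the last two steps of the second one. The other routes prove more along the way, namely a bound for general bounded variables or a relative-entropy exponent. Theorem 1 uses neither.

**Remark 2 (What cannot be removed).** Theorem 1 itself implies the binomial tail estimate (6). Suppose that $q_i>\delta$ for some $i\in\mathcal Y$, and choose $\lambda$ with $\delta<\lambda<\min\{q_i,1-\delta\}$. By the law of large numbers, agent $i$ is misclassified with probability tending to one as $R\to\infty$. This contradicts statement 1. The case $i\in\mathcal X$ is symmetric. Thus any proof of the theorem also establishes (6), with its constant.

The estimator of [1] revises its labels after every window, so it is useful to know that they stay correct. Since (4) compares individual outcomes, it gives this with no loss in the bound. We use the classical first-crossing argument of Ville and Wald; see [11] for the general theory of time-uniform bounds.

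**Proposition 1 (Permanent recovery).** *Under the hypotheses of Theorem 1, for every integer $R\ge1$,*
$$
\Pr\bigl(D(r)=0\text{ for all }r\ge R\bigr)\ge1-|\mathcal X|e^{-2R\Delta_{\rm P}^2}-|\mathcal Y|e^{-2R\Delta_{\rm N}^2}.
$$

*Proof.* Fix $i$. For a binary string $v$ of length $L$ with $k$ ones, write $P_u(v):=u^k(1-u)^{L-k}$. Let $\mathcal V$ consist of the vote strings, of any length $L\ge R$, that give agent $i$ the wrong label at window $L$ and the right label at every window $r$ with $R\le r<L$.

Apply the monotonicity from (4) with $a=\lambda$ if $i\in\mathcal Y$. If $i\in\mathcal X$, exchange zeros and ones and take $a=1-\lambda$. In both cases, each $v\in\mathcal V$ of length $L$ satisfies
$$
P_{q_i}(v)\le e^{-2L(\lambda-q_i)^2}P_\lambda(v)\le e^{-2R\Delta_i^2}P_\lambda(v).
$$
No string in $\mathcal V$ is a prefix of another. The events that an infinite binary sequence begins with $v$, for $v\in\mathcal V$, are therefore disjoint, and $\sum_{v\in\mathcal V}P_\lambda(v)\le1$. Hence agent $i$ is misclassified at some window $r\ge R$ with probability
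$$
\sum_{v\in\mathcal V}P_{q_i}(v)\le e^{-2R\Delta_i^2}.
$$
A union bound over the agents finishes the proof. ∎

## IV. Phase II: Tracking with the Recovered Set

Assume the hypotheses of Theorem 1 and $\mathcal X\ne\emptyset$. Fix $\rho\in(0,1)$ and put $T_0:=W\lceil R_0\rceil$. We treat two versions of the server together.

- If the server freezes its labels at time $T_0$, as in the Phase II analysis of [1], let $\mathcal G:=\{D(\lceil R_0\rceil)=0\}$.
- If it keeps revising them, as in Algorithm 1 of [1], let $\mathcal G:=\{D(r)=0\text{ for all }r\ge\lceil R_0\rceil\}$.

We have $\Pr(\mathcal G)\ge1-\rho$, by Theorem 1 in the first case and Proposition 1 in the second. On $\mathcal G$, the set $\mathcal E(t)$ equals $\mathcal X\cap\mathcal A_t$ for all $t\ge T_0$. Following [1], we discard the times at which this set is empty. Almost surely infinitely many times remain, and we renumber them $T_0,T_0+1,\dots$

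**Assumption 2 (Bounded drift).** For some constant $\nu\ge0$, the increments $d_t:=x_a^\star(t+1)-x_a^\star(t)$ satisfy $|d_t|\le\nu$ on $\mathcal G$ for all $t\ge T_0$.

**Theorem 2 (Tracking error; cf. [1, Theorem 2]).** *In this setting and under Assumption 2, the error $e_t:=\hat x_t-x_a^\star(t)$ satisfies*
$$
e_{t+1}^2\le(1-\eta)e_t^2+\frac{\nu^2}{\eta} \tag{7}
$$
*on $\mathcal G$ for all $t\ge T_0$. If also $\mathbb E[e_{T_0}^2\mid\mathcal G]<\infty$, then*
$$
\limsup_{t\to\infty}\mathbb E[e_t^2\mid\mathcal G]\le\frac{\nu^2}{\eta^2}.
$$

*Proof.* On $\mathcal G$ we have $\tilde x(t)=x_a^\star(t)$, so (3) reads
$$
e_{t+1}=(1-\eta)e_t+\eta\,(-d_t/\eta).
$$
Convexity of the square gives (7). By induction, $e_t^2\le(1-\eta)^{t-T_0}e_{T_0}^2+\nu^2/\eta^2$. Take conditional expectations and let $t\to\infty$. ∎

**Remark 3 (The moment condition).** Finiteness of $\mathbb E[e_{T_0}^2\mid\mathcal G]$ is used implicitly in the last step of the proof in [1]. It cannot be dropped when $\eta<1$. The recursion gives $|e_t|\ge(1-\eta)^{t-T_0}|e_{T_0}|-\nu/\eta$, so an infinite second moment remains infinite.

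## V. Numerical Example

We evaluate the bounds at the parameters of [1]: $N=100$, $W=20$, $\theta=\lambda=1/2$ and $\rho=0.05$, with participation probability $0.75$ on $\mathcal X$ and $0.25$ on $\mathcal Y$.

The choice $\delta=0.125$ made there gives $\Delta=0.375$ and $R_0\approx27.03$. This rounds up to 28 windows, whereas [1] reports 27. The reported horizon is nevertheless sufficient. Assumption 1 also holds with $\delta=e^{-5/2}$, for which $\varepsilon=1/4$, $\Delta\approx0.418$ and $R_0\approx21.76$. By Proposition 1, with probability at least $0.95$, every label is correct at window 22 and at all later windows.

## VI. Conclusion

We proved the recovery theorem of [1], with its hypotheses and constants unchanged, from the monotonicity of a binomial term multiplied by $e^{2L(a-u)^2}$. Summing this comparison bounds the error of one threshold test, and using that bound twice gives the theorem. Summing it over first errors shows that recovery is permanent with the same probability bound. As a result, the bounded-drift tracking estimate also applies to a server that continues to update its labels.
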